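\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\defeq}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{*}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\normF}[1]{\|#1\|_F}
\newcommand{\wMean}{\bm{w}_0}
\newcommand{\wHat}{\hat{\bm{w}}}
\newcommand{\wTwo}{\hat{\bm{w}}_{\ell_2}}
\newcommand{\bideal}{b_w^{\mathrm{ideal}}}
\newcommand{\bmin}{b_{\mathsf{eig},\min}}
\newcommand{\cmin}{c_{\mathsf{eig},\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Generalization Bound for\\ Overfitted Meta-Learning}
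\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-agnostic meta-learning (MAML) can generalize even when it fits all of its validation samples exactly. For linear tasks with Gaussian features, Ju, Liang and Shroff quantified this behavior by an explicit high-probability bound on the model error of the min $\ell_2$-norm solution. Their proof passes through five propositions and about two dozen lemmas. We give a short proof of the same bound, with the same constants, for every step size and with a smaller failure probability. The main step is to split each row of the meta-training matrix into a Gaussian part with bounded covariance and an independent remainder, and then to project the remainders away. After this projection, one estimate replaces the six cases of the original eigenvalue analysis. The only probabilistic tools are the classical bound on the norm of a Gaussian matrix and the Chernoff bound for a Gaussian quadratic form.
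\end{abstract}

\section{Introduction}

Meta-learning uses data from many related tasks to prepare a model for a new one. In MAML \citep{finn2017}, the object being learned is an initialization, which each task adapts by a gradient step. A model with enough parameters can drive the meta-training loss to zero, and one would like to know how well such a solution generalizes.

For single-task linear regression, the corresponding question is answered by the theory of benign overfitting and double descent \citep{bartlett2020,belkin2020}. MAML adds a difficulty. The inner gradient step multiplies the validation inputs of each task by a random matrix that depends on that task. The rows of the resulting design matrix are therefore neither independent nor Gaussian.

\citet{ju2023} gave a bound for this setting that is explicit in all system parameters. Most of their proof concerns the eigenvalues of a Gram matrix. They distinguish three types of entries and two parameter regimes, and prove a lemma for each of the six combinations. Separate arguments then treat the bias, the task diversity and the training noise. We know of no other proof of their theorem. (Appendix~\ref{app.related} reviews related work and the origins of the ideas used here.)

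In this paper, we prove their theorem in about two pages, using three observations. First, once the training inputs are fixed, the rows of the design matrix are independent Gaussian vectors, and a projection removes the part of their covariances that exceeds a convenient lower bound. Second, under the same conditioning, task diversity and training noise together contribute a single Gaussian quadratic form. Third, the stated bound on the bias holds deterministically whenever the theorem asserts a positive probability. No result of \citet{ju2023} is assumed.

\section{System Model}

This section recalls the model of \citet{ju2023}. We write $\mat X_i,\mat V_i$ for their $\mat X^{t(i)},\mat X^{v(i)}$, and we omit the test task, which does not appear in the theorem. For a matrix, $\norm{\cdot}$ is the operator norm and $\normF{\cdot}$ is the Frobenius norm.

\subsection{Data Generation Model}

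There are $m$ training tasks and $p$ features, of which the first $s\geq 1$ are true features. Task $i$ has a ground truth $\bm w^{(i)}\in\R^p$ supported on the first $s$ coordinates. Its training inputs $\mat X_i\in\R^{p\times n_t}$ and validation inputs $\mat V_i\in\R^{p\times n_v}$ produce the outputs
\begin{align}\label{eq.data}
\bm y^{t(i)}=\mat X_i^T\bm w^{(i)}+\bm\epsilon^{t(i)},\qquad
\bm y^{v(i)}=\mat V_i^T\bm w^{(i)}+\bm\epsilon^{v(i)}.
\end{align}
The inputs, the noise and the ground truths form three independent families. Throughout, we set
\[
N\defeq mn_v,\qquad q\defeq\min\{p,n_t\}.
\]

\begin{assumption}[Gaussian features and noise]\label{as.input}
All entries of $\mat X_{1:m}$ and $\mat V_{1:m}$ are i.i.d.\ $\mathcal N(0,1)$. All entries of the noise vectors are i.i.d.\ $\mathcal N(0,\sigma^2)$.
\end{assumption}

\begin{assumption}[Task diversity]\label{as.truth}
Each $\bm w^{(i)}$ has mean $\wMean$ and covariance $\mat\Lambda_i=\diag(\nu_{i,1}^2,\dots,\nu_{i,s}^2,0,\dots,0)$. We write $\nu^2\defeq\frac1m\sum_{i=1}^m\Tr\mat\Lambda_i$.
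\end{assumption}

\subsection{MAML process}

Starting from a meta parameter $\wHat$, task $i$ takes one gradient step of size $\alpha_t\geq0$ on its training data and reaches
\[
\wHat^{(i)}=\mat A_i\wHat+\frac{\alpha_t}{n_t}\mat X_i\bm y^{t(i)},\qquad\text{where}\quad
\mat A_i\defeq\mat I_p-\frac{\alpha_t}{n_t}\mat X_i\mat X_i^T.
\]
The meta loss is $\frac1{2N}\sum_i\norm{\bm y^{v(i)}-\mat V_i^T\wHat^{(i)}}^2=\frac1{2N}\norm{\gamma-\mat B\wHat}^2$, where $\mat B\in\R^{N\times p}$ and $\gamma\in\R^N$ are obtained by stacking the blocks
\begin{align}\label{eq.blocks}
\mat B_i\defeq\mat V_i^T\mat A_i,\qquad
\gamma_i\defeq\bm y^{v(i)}-\frac{\alpha_t}{n_t}\mat V_i^T\mat X_i\bm y^{t(i)},\qquad i=1,\dots,m.
\end{align}

\subsection{The overfitted solution}

We work in the overparameterized regime $p>N$. Since $\det\mat A_i$ is a nonzero polynomial in $\mat X_i$, each $\mat A_i$ is almost surely invertible. Given $\mat X_{1:m}$, the matrix $\mat B$ then has a density, so it has full row rank almost surely. The solution of $\mat B\wHat=\gamma$ with the smallest $\ell_2$-norm is thus
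\[
\wTwo=\mat B^T(\mat B\mat B^T)^{-1}\gamma .
\]
Its \emph{model error} is $\norm{\wTwo-\wMean}^2$. We write $\Es$ for the expectation over the ground truths and the noise, with all inputs held fixed.

\section{Main Results}

The bound of \citet{ju2023} is built from the following quantities. We use the abbreviations $L\defeq\ln(sn_t)$, $r_-\defeq1-2\sqrt{L/n_t}$ and $r_+\defeq1+2\sqrt{L/n_t}+2L/n_t$.
\begin{align*}
\alpha_t'&\defeq\frac{\alpha_t}{n_t}\left(\sqrt p+\sqrt{n_t}+\ln\sqrt{n_t}\right)^2,\qquad
a\defeq\max\{0,1-\alpha_t'\},\qquad \bar a\defeq\max\{\alpha_t',1-\alpha_t'\},\\
\bmin&\defeq p+(a^2-1)n_t-\left((n_v+1)\bar a^2+6N\right)\sqrt p\,\ln p,\\
\cmin&\defeq a^2p-2N\bar a^2\sqrt{p\ln p},\\
D&\defeq\max\left\{(1-\alpha_tr_-)^2,\ (1-\alpha_tr_+)^2\right\},\\
b_\delta&\defeq N\sigma^2\left(1+\frac{\alpha_t^2p(\ln n_t)^2\ln p}{n_t}\right)
+2N\nu^2L\left(D+\frac{6.25\,\alpha_t^2(p-1)(\ln(spn_t))^2}{n_t}\right),\\
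b_{\wMean}&\defeq\frac{(p-N)+2\sqrt{(p-N)\ln p}+2\ln p}{p-2\sqrt{p\ln p}}\norm{\wMean}^2,\\
\bideal&\defeq\frac{b_\delta}{\max\left\{\bmin\mathbf 1_{\{p>n_t\}}+\cmin\mathbf 1_{\{p\leq n_t\}},\ 0\right\}}.
\end{align*}
A zero denominator in the last line means that $\bideal=+\infty$.

\begin{theorem}\label{th.main}
Suppose that Assumptions~\ref{as.input} and~\ref{as.truth} hold and that $q\geq256$. For every $\alpha_t\geq0$,
\[
\Pr_{\mat X_{1:m},\mat V_{1:m}}\left\{\Es\norm{\wTwo-\wMean}^2\leq b_{\wMean}+\bideal\right\}
\ \geq\ 1-\frac{5N^2}{\sqrt q}
\ \geq\ 1-\frac{27m^2n_v^2}{\min\{p,n_t\}^{0.4}}.
\]
\end{theorem}

With the last expression as the probability, this is Theorem~1 of \citet{ju2023}. The proof in Section~\ref{sec.proof} differs from theirs in three ways.

\textbf{1) One estimate covers all entries, both regimes and all step sizes.} A large step size makes $\mat A_i$ large, and with it the off-diagonal entries of $\mat B\mat B^T$. We remove this excess by a projection before estimating any entry. The projection costs at most $N$ of the $p$ dimensions, and every entry that remains obeys the same tail bound.

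\textbf{2) Task diversity and training noise are handled together.} We average over both before using any concentration inequality. What is left is one nonnegative quadratic form in the validation inputs, and only its trace has to be estimated.

\textbf{3) The bias needs no probabilistic argument.} The bias never exceeds $\norm{\wMean}^2$, while $b_{\wMean}\geq\norm{\wMean}^2$ whenever the probability claimed in the theorem is positive.

\section{Components of the bound and its proof}\label{sec.proof}

We begin with the same decomposition as \citet{ju2023}. Let $\delta\gamma\defeq\gamma-\mat B\wMean$, and let $\mat P\defeq\mat B^T(\mat B\mat B^T)^{-1}\mat B$ be the orthogonal projection onto the row space of $\mat B$. Then $\wTwo-\wMean$ is the sum of the orthogonal vectors $-(\mat I_p-\mat P)\wMean$ and $\mat B^T(\mat B\mat B^T)^{-1}\delta\gamma$. Since $\mat B$ depends only on the inputs, we get
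\begin{align}\label{eq.decomp}
\Es\norm{\wTwo-\wMean}^2
=\norm{(\mat I_p-\mat P)\wMean}^2+\Es\left[\delta\gamma^T(\mat B\mat B^T)^{-1}\delta\gamma\right]
\leq\norm{\wMean}^2+\frac{\Es\norm{\delta\gamma}^2}{\lambda_{\min}(\mat B\mat B^T)}.
\end{align}
We estimate the last fraction on the event
\[
\mathcal A\defeq\left\{\norm{\mat X_i}\leq\sqrt p+\sqrt{n_t}+\ln\sqrt{n_t}\ \text{ for all }i\right\}.
\]
The Gaussian norm bound (Lemma~\ref{le.norm} in Appendix~\ref{app.lemmas}) and $\ln n_t\geq4$ give
\begin{align}\label{eq.event}
\Pr[\mathcal A^c]\leq me^{-(\ln n_t)^2/8}\leq m/\sqrt{n_t}.
\end{align}
The next two propositions treat the denominator and the numerator. They are proved in Appendices~\ref{app.eig} and~\ref{app.delta}, under the hypotheses of Theorem~\ref{th.main}.

\begin{proposition}\label{prop.eig}
Let $c\defeq1$ if $p>n_t$ and $c\defeq a^2$ if $p\leq n_t$. Define
\[
\tau\defeq p-q+a^2q,\qquad \lambda_*\defeq\tau-2cN\sqrt{p\ln p}.
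\]
For any fixed $\mat X_{1:m}$ in $\mathcal A$, we have $\Pr_{\mat V_{1:m}}\{\lambda_{\min}(\mat B\mat B^T)<\lambda_*\}\leq2N^2/\sqrt p$.
\end{proposition}

\begin{proposition}\label{prop.delta}
We have $\Pr\left[\mathcal A\cap\{\Es\norm{\delta\gamma}^2>b_\delta\}\right]\leq3m/n_t+1/\sqrt{n_t}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th.main}]
We may assume that $5N^2<\sqrt q$, as otherwise there is nothing to prove. Then $N\leq2\sqrt{p\ln p}<p$, so $p-N\geq p-2\sqrt{p\ln p}>0$ and hence $b_{\wMean}\geq\norm{\wMean}^2$.

If $p>n_t$, then $\lambda_*\geq\bmin$ because $2\sqrt{p\ln p}\leq6\sqrt p\,\ln p$. If $p\leq n_t$, then $\lambda_*\geq\cmin$ because $0\leq a\leq\bar a$. Therefore, the right-hand side of Eq.~\eqref{eq.decomp} is at most $b_{\wMean}+\bideal$ as soon as $\lambda_{\min}(\mat B\mat B^T)\geq\lambda_*$ and $\Es\norm{\delta\gamma}^2\leq b_\delta$. By Eq.~\eqref{eq.event} and the two propositions, the probability that one of these conditions fails is at most
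\[
\frac m{\sqrt{n_t}}+\frac{2N^2}{\sqrt p}+\frac{3m}{n_t}+\frac1{\sqrt{n_t}}
\leq\left(1+2+\frac3{16}+1\right)\frac{N^2}{\sqrt q}\leq\frac{5N^2}{\sqrt q}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have derived the model error bound for overfitted MAML from two classical Gaussian inequalities, without weakening any constant or restricting the step size. The eigenvalue argument uses only a lower bound on $\mat A_i^2$ and the independence of $\mat A_i$ from the validation inputs. It may therefore also be useful for other linear adaptation rules, such as several inner gradient steps.

\appendix

\section{Related work}\label{app.related}

Several works study overparameterized MAML with linear tasks. \citet{bernacchia2021} computes the expected test error asymptotically. \citet{chen2022} bound the excess risk of the min $\ell_2$-norm solution through effective ranks, and \citet{huang2022} analyze the output of SGD. These results concern different statements and do not give the explicit bound in Theorem~\ref{th.main}.

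The closest work is \citet{ju2023}, to whom the model and the bound are due. From their proof we keep the reduction to $\lambda_{\min}(\mat B\mat B^T)$ and $\norm{\delta\gamma}^2$, the threshold in the event $\mathcal A$, the idea of controlling a Gram matrix through its entries, and the separation of the diagonal coordinate in a column of $\mat A_i$. Table~\ref{table.compare} shows what changes.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6.1cm}|p{5.3cm}|}
\hline
Quantity & \citet{ju2023} & This paper\\\hline
Bias & Rotational symmetry and the distribution of a random angle & A projection does not increase the norm\\\hline
$\lambda_{\min}(\mat B\mat B^T)$ & Three types of entries in each of two regimes, with auxiliary lemmas on angles and inner products & One projection and one entry estimate\\\hline
$\Es\norm{\delta\gamma}^2$ & Separate coordinatewise estimates for task diversity and training noise & One quadratic form and its trace\\\hline
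\end{tabular}
\caption{Comparison of the two proofs.}\label{table.compare}
\end{table}

Our argument also bypasses three points of the original eigenvalue analysis that need repair as written. The estimate of the ``Type~2'' entries bounds $|\sum_jd_ju_jv_j|$ by $(\max_jd_j)|\sum_ju_jv_j|$, which can fail when the products $u_jv_j$ have mixed signs. The estimate of the ``Type~3'' entries for $p\geq n_t$ drops a factor $\max\{\alpha_t',1\}^2$. Two lemmas for $p\leq n_t$ are stated only for $\alpha_t\leq0.2$. Theorem~\ref{th.main} shows that the theorem itself holds as stated.

The individual devices we use are known. Writing a Gaussian vector as one with smaller covariance plus an independent remainder is classical; see, e.g., \citet{anderson1955}. Lower-bounding a singular value after a projection is standard in smoothed analysis; see, e.g., \citet[Appendix~G.2]{ge2015}. The quadratic form inequality below is due to \citet{laurent2000} for semidefinite matrices, and appears for general symmetric matrices in \citet[Lemma~0.2]{bechar2009}. Our contribution is to combine these devices into a short proof of Theorem~\ref{th.main}.

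\section{Some Useful Lemmas}\label{app.lemmas}

\begin{lemma}[Theorem~II.13 of \citet{davidson2001}]\label{le.norm}
If $\mat G\in\R^{p\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries, then $\Pr\{\norm{\mat G}>\sqrt p+\sqrt n+t\}\leq e^{-t^2/2}$ for every $t\geq0$.
\end{lemma}

\begin{lemma}[\citealp{laurent2000,bechar2009}]\label{le.quad}
Let $\bm g$ be a standard Gaussian vector, let $\mat S$ be symmetric, and let $\lambda_+\defeq\max\{\lambda_{\max}(\mat S),0\}$. For every $x>0$,
\begin{align}\label{eq.quad}
\Pr\left\{\bm g^T\mat S\bm g>\Tr\mat S+2\normF{\mat S}\sqrt x+2\lambda_+x\right\}\leq e^{-x}.
\end{align}
In particular, if $\mat S\succeq0$ and $x\geq2$, then
\begin{align}\label{eq.psd}
\Pr\left\{\bm g^T\mat S\bm g>4x\Tr\mat S\right\}\leq e^{-x}.
\end{align}
\end{lemma}

\begin{proof}
We include the usual argument. Assume $F\defeq\normF{\mat S}>0$, and let $\mu_j$ be the eigenvalues of $\mat S$. For $u<\frac12$, we have $-u-\frac12\ln(1-2u)=\int_0^u\frac{2v}{1-2v}\,dv\leq\frac{u^2}{1-2\max\{u,0\}}$. Taking $\theta\defeq\sqrt x/(F+2\lambda_+\sqrt x)$, we get
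\[
\ln\E\, e^{\theta(\bm g^T\mat S\bm g-\Tr\mat S)}
=\sum_j\left(-\theta\mu_j-\tfrac12\ln(1-2\theta\mu_j)\right)
\leq\frac{\theta^2F^2}{1-2\theta\lambda_+}
=\theta\left(2F\sqrt x+2\lambda_+x\right)-x.
\]
Markov's inequality gives Eq.~\eqref{eq.quad}. For Eq.~\eqref{eq.psd}, use $\lambda_+\leq F\leq\Tr\mat S$ and $1+2\sqrt x+2x\leq4x$.
\end{proof}

\section{Proof of Proposition~\ref{prop.eig}}\label{app.eig}

\begin{proof}
Fix $\mat X_{1:m}$ in $\mathcal A$. By Eq.~\eqref{eq.blocks}, the rows $\bm b_1^T,\dots,\bm b_N^T$ of $\mat B$ are now independent, and $\bm b_k\sim\mathcal N(\bm0,\mat A_i^2)$ if row $k$ belongs to task $i$.

\medskip\noindent\textbf{Part 1: split the rows and project.}
The matrix $\frac{\alpha_t}{n_t}\mat X_i\mat X_i^T$ has rank at most $q$ and eigenvalues in $[0,\alpha_t']$. Thus $p-q$ eigenvalues of $\mat A_i^2$ equal $1$, and the other $q$ are at least $a^2$. For a row $k$ of task $i$, let $\mat C_k$ be obtained from $\mat A_i^2$ by lowering those $q$ eigenvalues to $a^2$ and keeping the eigenvectors. Since $a\leq1$, we have
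\[
0\preceq\mat C_k\preceq\mat A_i^2,\qquad\norm{\mat C_k}=c,\qquad\Tr\mat C_k=\tau.
\]
The claim concerns only the distribution of $\mat B$, so we may write
\[
\bm b_k=\mat C_k^{1/2}\bm g_k+\bm h_k,\qquad
\bm g_k\sim\mathcal N(\bm0,\mat I_p),\quad\bm h_k\sim\mathcal N(\bm0,\mat A_i^2-\mat C_k),
\]
where all $2N$ vectors $\bm g_k,\bm h_k$ are independent. Condition on $\bm h_1,\dots,\bm h_N$, and let $\mat\Pi$ be the orthogonal projection onto the orthogonal complement of their span. Then
\[
\mat B\mat B^T\succeq\mat M\defeq\mat B\mat\Pi\mat B^T,\qquad
\mat M_{kl}=\bm g_k^T\mat K_{kl}\,\bm g_l,\qquad\text{where }\ \mat K_{kl}\defeq\mat C_k^{1/2}\mat\Pi\,\mat C_l^{1/2}.
\]

\medskip\noindent\textbf{Part 2: compare $\mat M$ with its mean.}
All expectations and probabilities are now over $\bm g_1,\dots,\bm g_N$. The matrix $\E\mat M$ is diagonal. Because $\mat I_p-\mat\Pi$ is a projection of rank at most $N$, its diagonal entries satisfy
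\[
\E\mat M_{kk}=\Tr\mat C_k-\Tr\left((\mat I_p-\mat\Pi)\mat C_k\right)\geq\tau-cN.
\]
Each $\mat M_{kl}$ is a quadratic form in a standard Gaussian vector, with matrix $\mat S=\mat K_{kk}$ if $k=l$ and
$\mat S=\frac12\left[\begin{smallmatrix}\bm0&\mat K_{kl}\\ \mat K_{kl}^T&\bm0\end{smallmatrix}\right]$ otherwise. Since $\norm{\mat K_{kl}}\leq c$, we always have $\norm{\mat S}\leq c$ and $\normF{\mat S}\leq c\sqrt p$. Apply Eq.~\eqref{eq.quad} to $\pm\mat S$ with $x=\frac12\ln p$. By the union bound, with probability at least $1-2N^2/\sqrt p$,
\[
|\mat M_{kl}-\E\mat M_{kl}|\leq c\left(\sqrt{2p\ln p}+\ln p\right)\quad\text{for all }k,l.
\]
The operator norm of an $N\times N$ matrix is at most $N$ times its largest entry in absolute value. On this event, we therefore have
\[
\lambda_{\min}(\mat B\mat B^T)\geq\lambda_{\min}(\E\mat M)-\norm{\mat M-\E\mat M}
\geq\tau-cN\left(\sqrt{2p\ln p}+\ln p+1\right)\geq\lambda_*.
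\]
For the last step, $p\geq256$ gives $p\geq16\ln p$, so $\ln p+1\leq2\ln p\leq\frac12\sqrt{p\ln p}$, and $\sqrt2+\frac12<2$. Averaging over $\bm h_1,\dots,\bm h_N$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop.delta}}\label{app.delta}

\begin{proof}
By Eqs.~\eqref{eq.data} and~\eqref{eq.blocks}, the $i$-th block of $\delta\gamma$ is
\[
\mat V_i^T\left(\mat A_i(\bm w^{(i)}-\wMean)-\frac{\alpha_t}{n_t}\mat X_i\bm\epsilon^{t(i)}\right)+\bm\epsilon^{v(i)}.
\]
The vectors $\bm w^{(i)}-\wMean$, $\bm\epsilon^{t(i)}$ and $\bm\epsilon^{v(i)}$ are independent and centered. Hence
\begin{align}\label{eq.residual}
\Es\norm{\delta\gamma}^2=N\sigma^2+\sum_{i=1}^m\Tr(\mat V_i^T\mat\Sigma_i\mat V_i),\qquad
\mat\Sigma_i\defeq\mat A_i\mat\Lambda_i\mat A_i+\frac{\alpha_t^2\sigma^2}{n_t^2}\mat X_i\mat X_i^T.
\end{align}

\medskip\noindent\textbf{Part 1: reduce to a trace.}
Given $\mat X_{1:m}$, the sum in Eq.~\eqref{eq.residual} is a nonnegative quadratic form in the standard Gaussian vector formed by the $N$ validation inputs. Its matrix is block diagonal, with $n_v$ copies of each $\mat\Sigma_i$. Apply Eq.~\eqref{eq.psd} with $x=\frac12\ln n_t\geq2$, and expand $\Tr\mat\Sigma_i$ in the standard basis $\bm e_1,\dots,\bm e_p$. Except with probability $1/\sqrt{n_t}$, we get
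\begin{align}\label{eq.trace}
\Es\norm{\delta\gamma}^2\leq N\sigma^2+2(\ln n_t)\,n_v\sum_{i=1}^m
\left(\sum_{j=1}^s\nu_{i,j}^2\norm{\mat A_i\bm e_j}^2+\frac{\alpha_t^2\sigma^2}{n_t^2}\normF{\mat X_i}^2\right).
\end{align}

\medskip\noindent\textbf{Part 2: bound the trace.}
On $\mathcal A$, we have $\normF{\mat X_i}^2\leq q\norm{\mat X_i}^2\leq9q\max\{p,n_t\}=9pn_t$.

Next fix $i$ and $j\leq s$. Let $\bm x^T$ be the $j$-th row of $\mat X_i$ and let $r\defeq\norm{\bm x}^2/n_t$. The $j$-th coordinate of $\mat A_i\bm e_j=\bm e_j-\frac{\alpha_t}{n_t}\mat X_i\bm x$ is $1-\alpha_tr$. Given $\bm x$, the other coordinates are i.i.d.\ $\mathcal N(0,\alpha_t^2r/n_t)$. Thus
\[
\norm{\mat A_i\bm e_j}^2=(1-\alpha_tr)^2+\frac{\alpha_t^2}{n_t}\,r\,\xi,\qquad
\text{where }\ n_tr\sim\chi^2_{n_t},\quad\xi\sim\chi^2_{p-1}.
\]
Take $x=L\geq5$ in Eq.~\eqref{eq.quad} with $\mat S=\pm\mat I_{n_t}$, and in Eq.~\eqref{eq.psd} with $\mat S=\mat I_{p-1}$. Except with probability $3/(sn_t)$, we obtain $r\in[r_-,r_+]$ and $\xi\leq4L(p-1)$. In that case $(1-\alpha_tr)^2\leq D$ by convexity, and $r\leq1+\sqrt L/8+L/128\leq L$ since $n_t\geq256$. By the union bound over the $ms$ pairs $(i,j)$, except with probability $3m/n_t$,
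\[
\norm{\mat A_i\bm e_j}^2\leq D+\frac{4\alpha_t^2(p-1)L^2}{n_t}\quad\text{for all $i$ and all $j\leq s$}.
\]
Substituting these bounds into Eq.~\eqref{eq.trace} and using $n_v\sum_{i,j}\nu_{i,j}^2=N\nu^2$, we conclude that
\[
\Es\norm{\delta\gamma}^2\leq N\sigma^2\left(1+\frac{18\alpha_t^2p\ln n_t}{n_t}\right)
+2N\nu^2(\ln n_t)\left(D+\frac{4\alpha_t^2(p-1)L^2}{n_t}\right)\leq b_\delta.
\]
The last inequality holds term by term, because $18\leq(\ln n_t)(\ln p)$ and $\ln n_t\leq L\leq\ln(spn_t)$. The two exceptional events have total probability at most $3m/n_t+1/\sqrt{n_t}$, as claimed.
\end{proof}

\end{document}
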